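# On Lower Bounds for the Generalized SOR Method on Stieltjes Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized SOR method replaces the diagonal in SOR by a band of half-width $m\ge1$. We study how fast it can be on a Stieltjes matrix of order $n$. Let $\mu$ be the spectral radius of the generalized Jacobi method, and let $\ell=\lceil (n-1)/(m+1)\rceil$. We prove that, for every relaxation factor, at least $1/(4\sqrt{\ell(1-\mu)})$ sweeps are needed to halve the energy norm of the worst initial error. If $n/m\ge 8$ is an even integer and $\mu$ is sufficiently close to $1$, sparse examples attain this bound up to an absolute constant. Their convergence rates exceed the classical limits of Kahan and Varga by factors of order $n/m$ and $\sqrt{n/m}$, respectively. For the five-point Laplacian we show that the gain in the energy norm is bounded in every ordering.

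## 1. Introduction

Overrelaxation was introduced around 1950 to speed up the Gauss-Seidel method, and within a decade the limits of this speed-up were known for symmetric $M$-matrices. We look for the corresponding limits when the diagonal is replaced by a band.

Let $Ax=b$ be a linear system with $A=(a_{ij})\in\mathbb R^{n,n}$, and let $0\le m\le n-2$. Write $A=T-E-F$, where $T$, $-E$ and $-F$ contain the entries with $|i-j|\le m$, $i-j>m$ and $j-i>m$, respectively. The generalized Jacobi (GJ) and generalized SOR (GSOR) methods have the iteration matrices
$$H_{GJ}=T^{-1}(E+F),\qquad H_\omega=(T-\omega E)^{-1}[(1-\omega)T+\omega F].$$
The choice $\omega=1$ gives the generalized Gauss-Seidel (GGS) method, and $m=0$ gives the classical methods. Throughout,
$$\mu=\rho(H_{GJ}),\qquad \ell=\Big\lceil \frac{n-1}{m+1}\Big\rceil .$$

GJ and GGS are due to Salkuyeh [9]. Saha and Chakrabarty [8] proposed GSOR and proved its convergence for nonsingular $M$- and $H$-matrices under restrictions on $\omega$. In their experiments on five-point matrices, it was faster than GJ, GGS and SOR. They give no limit on this advantage.

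For $m=0$ two limits are classical. Kahan [4] showed that $1-\rho(H_\omega)\le2-\omega$. For Stieltjes matrices, the work of Kahan and Varga [10] shows that no ordering improves on Young's optimum [12], so that $1-\rho(H_\omega)\le2\sqrt{2(1-\mu)}$. Both results use the nilpotency of $T^{-1}E$, which is lost when $m\ge1$. Gemignani and Poloni [3] note a similar difficulty for staircase splittings. We know of no earlier substitute for either bound for GSOR.

In this paper we prove that, for every Stieltjes matrix, $0<\omega<2$ and $k\ge1$,
$$\lim_{\omega\uparrow2}\frac{1-\rho(H_\omega)}{2-\omega}\le\ell,\qquad \|H_\omega^k\|_A\ge1-2k\sqrt{\ell(1-\mu)}. \tag{1.1}$$
The dependence on $\ell$ cannot be improved. Whenever $n/m\ge8$ is an even integer and $\mu$ is close enough to $1$, we construct a matrix for which the limit exceeds $\ell/10$. For a suitable $\omega$, the same matrix has $\|H^k_\omega\|_A\le\frac12$ as soon as $k\ge15/\sqrt{\ell(1-\mu)}$.

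Section 2 collects known results and introduces the quantity that governs GSOR near $\omega=2$. The lower bounds are proved in Section 3, and the examples are constructed in Section 4. Section 5 treats the five-point Laplacian, one of the test matrices of [8].

## 2. Generalized Jacobi and SOR methods for Stieltjes matrices

In this section we put GSOR in a form suited to energy estimates. For positive semidefinite $B$ and complex $x$ we write $\|x\|_B=(x^*Bx)^{1/2}$. The operator norm $\|H\|_A$ of a real matrix $H$ is the same over real and complex vectors.

**Definition 2.1.** A *Stieltjes matrix* is a real symmetric positive definite matrix with nonpositive off-diagonal entries. Equivalently, it is a symmetric nonsingular $M$-matrix.

**Theorem 2.2** [1]. For a real symmetric matrix $B$ with nonpositive off-diagonal entries, the following are equivalent:

(i) $B$ is positive definite;

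(ii) $Bu>0$ for some $u>0$;

(iii) $B$ is invertible and $B^{-1}\ge0$.

Let $A$ be a Stieltjes matrix. Then $F=E^T\ge0$, and $T$ is a Stieltjes matrix by (ii). Hence $H_{GJ}\ge0$, so $\mu$ is its largest eigenvalue and
$$1-\mu=\min_{x\ne0}\ \|x\|_A^2/\|x\|_T^2 . \tag{2.1}$$
The classical bounds, which we use only for comparison, are as follows.

**Theorem 2.3** [4, 10]. Let $m=0$ and let $A$ be an irreducible Stieltjes matrix. Then, for $0<\omega<2$,
$$\rho(H_\omega)\ge|\omega-1|,\qquad \rho(H_\omega)\ge\frac{1-\sqrt{1-\mu^2}}{1+\sqrt{1-\mu^2}}\ge1-2\sqrt{2(1-\mu)}.$$

We return to general $m$. For $0<\omega<2$ put
$$s=\frac{2-\omega}{\omega},\qquad S=F-E,\qquad K=sT+S .$$
The matrix $S$ is skew-symmetric, so $K+A=\frac2\omega(T-\omega E)$ is invertible. We have
$$H_\omega=(K+A)^{-1}(K-A),\qquad A(H_\omega x+x)=-K(H_\omega x-x). \tag{2.2}$$
Multiplying the second equation by $(H_\omega x-x)^*$ and taking real parts gives the identity used by Ostrowski [6] for SOR:
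$$\|x\|_A^2-\|H_\omega x\|_A^2=s\,\|H_\omega x-x\|_T^2 . \tag{2.3}$$
Since $I-H_\omega=2(K+A)^{-1}A$ is invertible, $\|H_\omega\|_A<1$. For nonzero $\omega$ outside $(0,2)$ we have $s\le0$, and the same identity rules out convergence whenever the method is defined.

As in Garabedian's treatment of SOR [2], we regard GSOR as a damped form of the energy-preserving iteration at $\omega=2$.

**Definition 2.4.** A *mode* of $A$ is a pair $(\nu,x)$ with $Sx=\nu Ax$ and $\|x\|_A=1$. The *damping constant* of $A$ is
$$\gamma(A)=\min\Big\{\frac{\|x\|_T^2}{1+|\nu|^2}:\ (\nu,x)\text{ is a mode of }A\Big\}.$$

The matrix $A^{-1}S$ is skew-adjoint in the $A$-inner product. So every $\nu$ is purely imaginary, and there are modes $(\nu_k,y_k)$, $1\le k\le n$, whose vectors form an $A$-orthonormal basis. In particular, $\sum_k y_ky_k^*=A^{-1}$.

**Theorem 2.5.** For a Stieltjes matrix $A$,
$$\lim_{\omega\uparrow2}\frac{1-\rho(H_\omega)}{2-\omega}=\gamma(A)\le\frac1n\operatorname{tr}\,(I-2T^{-1}E)^{-1}.$$

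*Proof.* By (2.2), the eigenvalues of $H_\omega$ are $\lambda=(\beta-1)/(\beta+1)$, where $\beta$ runs over the eigenvalues of $A^{-1}S+sA^{-1}T$. We use first-order perturbation of semisimple eigenvalues [5, Ch. II, §2.3]. It gives $\beta=\nu+s\tau+o(s)$, where $\nu$ runs over the eigenvalues of $A^{-1}S$, and $\tau$ over the eigenvalues of the $A$-orthogonal compression of $A^{-1}T$ to the eigenspace of $\nu$. Thus
$$1-|\lambda|^2=\frac{4\operatorname{Re}\beta}{|1+\beta|^2}=\frac{4s\tau}{1+|\nu|^2}+o(s).$$
The smallest value of $\tau/(1+|\nu|^2)$ is $\gamma(A)$, and $2s\sim2-\omega$. This gives the limit.

Next, $T-2E=A+S$ has the inverse $\sum_k y_ky_k^*/(1+\nu_k)$. Taking real parts,
$$\operatorname{tr}\big((T-2E)^{-1}T\big)=\sum_k\frac{\|y_k\|_T^2}{1+|\nu_k|^2}\ge n\gamma(A).\qquad\square$$

**Remark 2.6.** For $m=0$ the trace equals $n$, so $\gamma(A)\le1$, in agreement with Kahan's bound. For $m\ge1$ we need a different argument.

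## 3. Lower bounds for the generalized SOR method

We first bound the damping constant. Call a pair of indices $i<j$ *long* if $j-i>m$, and *short* otherwise.

**Theorem 3.1.** Every Stieltjes matrix $A$ satisfies $\gamma(A)\le\ell$.

*Proof.* Choose $u>0$ with $Au>0$, and put $D=\operatorname{diag}(u)$. Replacing $A$ by $DAD$ does not change $\gamma(A)$. So we may assume that $A$ has positive row sums $g_i$. With $w_{ij}=-a_{ij}\ge0$ for $i<j$,
$$A=\sum_{c}cc^T, \tag{3.1}$$
where $c$ runs over the vectors $\sqrt{g_i}\,e_i$ and $\sqrt{w_{ij}}\,(e_i-e_j)$, $i<j$.

Call $\psi\in\mathbb R^n$ *admissible* if $1\le\psi_q-\psi_p\le2\ell-1$ for every long pair $p<q$. For admissible $\psi$, real $x$ and every long pair,
$$2x_px_q\le2(\psi_q-\psi_p)x_px_q+(\ell-1)(x_p-x_q)^2 .$$
This is clear if $x_px_q\ge0$. Otherwise it follows from $(x_p-x_q)^2\ge4|x_px_q|$.

Multiply by $w_{pq}$ and sum over the long pairs. The left side becomes $x^T(T-A)x$. The first term on the right becomes $-2\sum_v\psi_vx_v(Sx)_v$. By (3.1), the second becomes at most $(\ell-1)x^TAx$. Hence
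$$\|x\|_T^2\le\ell\,\|x\|_A^2-2\sum_v\psi_vx_v(Sx)_v . \tag{3.2}$$

For each $i$, the vector $\psi^{(i)}_v=\lfloor(v-i)/(m+1)\rfloor$ has increments between $1$ and $\ell$ on long pairs, so it is admissible. If $S$ is singular, applying (3.2) to a real null vector proves the theorem.

Suppose that $S$ is invertible. For each $c$ in (3.1), we apply (3.2) to $x_c=S^{-1}c$, with a choice of $\psi$ that depends on $c$.

If $c=\sqrt{g_i}\,e_i$, or if $c$ belongs to a short pair $i<j$, take $\psi=\psi^{(i)}$. This vector vanishes on the support of $c=Sx_c$. Therefore $\|x_c\|_T^2\le\ell\|x_c\|_A^2$.

If $c$ belongs to a long pair $i<j$, obtain $\psi$ from $\psi^{(i)}$ by adding $\ell-\psi^{(i)}_j\in[0,\ell-1]$ to all entries with index $v\ge j$. Then $\psi$ is admissible, $\psi_i=0$ and $\psi_j=\ell$. The skew-symmetric matrix $S^{-1}$ has zero diagonal, so $(x_c)_j=\sqrt{w_{ij}}\,(S^{-1})_{ji}$. Since $S_{ij}=w_{ij}$,
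$$\|x_c\|_T^2\le\ell\|x_c\|_A^2+2\ell\,S_{ij}(S^{-1})_{ji}.$$

The sum of $2S_{ij}(S^{-1})_{ji}$ over the long pairs is $\operatorname{tr}(SS^{-1})=n$. Adding all the inequalities,
$$\sum_c\|x_c\|_T^2\le\ell\Big(n+\sum_c\|x_c\|_A^2\Big). \tag{3.3}$$
By (3.1) and $A=\sum_k(Ay_k)(Ay_k)^*$,
$$\sum_cx_cx_c^T=S^{-1}AS^{-T}=\sum_k|\nu_k|^{-2}y_ky_k^* .$$
So (3.3) reads
$$\sum_k|\nu_k|^{-2}\|y_k\|_T^2\le\ell\sum_k|\nu_k|^{-2}\big(1+|\nu_k|^2\big).$$
Hence $\|y_k\|_T^2\le\ell(1+|\nu_k|^2)$ for some $k$. $\square$

Although $\gamma(A)$ is defined at $\omega=2$, the next theorem shows that it limits GSOR for every $\omega$.

**Theorem 3.2.** Let $A$ be a Stieltjes matrix, $\gamma=\gamma(A)$, $0<\omega<2$ and $k\ge1$. Then
$$\|H_\omega^k\|_A\ge\frac{1-k\gamma s}{1+k\gamma s},\qquad \|H_\omega^k\|_A\ge1-2k\sqrt{\gamma(1-\mu)}. \tag{3.4}$$
Both inequalities remain true with $\ell$ in place of $\gamma$. In particular, $\|H^k_\omega\|_A\le\frac12$ requires
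$$k\ge\frac1{3\ell s}\qquad\text{and}\qquad k\ge\frac{1}{4\sqrt{\ell(1-\mu)}}. \tag{3.5}$$

*Proof.* Let $(\nu,x)$ be a mode attaining $\gamma$, and let $\zeta=(\nu-1)/(\nu+1)$, so that $|\zeta|=1$. We compare $x_j=H_\omega^jx$ with $z_j=\zeta^jx$. Write $\Delta x_j=x_{j+1}-x_j$, and similarly for $z_j$. Then
$$A(x_{j+1}+x_j)=-(sT+S)\Delta x_j,\qquad A(z_{j+1}+z_j)=-S\Delta z_j,\qquad\|\Delta z_j\|_T^2=4\gamma .$$
Since $S$ is skew-symmetric,
$$\begin{aligned}\operatorname{Re}\,(z_{j+1}^*Ax_{j+1}-z_j^*Ax_j)&=\tfrac12\operatorname{Re}\big[(\Delta z_j)^*A(x_{j+1}+x_j)+(\Delta x_j)^*A(z_{j+1}+z_j)\big]\\&=-\tfrac s2\operatorname{Re}\,(\Delta z_j)^*T\Delta x_j .\end{aligned}$$
By (2.3), $s\sum_{j<k}\|\Delta x_j\|_T^2=1-\|x_k\|_A^2$. Summing over $0\le j<k$ and using the Cauchy–Schwarz inequality,
$$1-\|x_k\|_A\le1-\operatorname{Re}z_k^*Ax_k\le\sqrt{k\gamma s}\,\sqrt{1-\|x_k\|_A^2}.$$
Thus $1-\|x_k\|_A\le k\gamma s(1+\|x_k\|_A)$, which gives the first inequality. In particular, $1-\|H_\omega^k\|_A\le2k\gamma s$.

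Next, $(I-H_\omega)^{-1}=\frac12A^{-1}(K+A)$. If the real vector $v$ attains the minimum in (2.1), then
$$\|(I-H_\omega)^{-1}\|_A\ge\frac{v^T(K+A)v}{2v^TAv}\ge\frac{s}{2(1-\mu)}.$$
So some $y$ with $\|y\|_A=1$ satisfies $\|y-H_\omega y\|_A\le2(1-\mu)/s$. Since $H_\omega$ is a contraction, $\|y-H_\omega^ky\|_A\le2k(1-\mu)/s$. Hence $1-\|H^k_\omega\|_A\le2k(1-\mu)/s$.

The geometric mean of the two bounds on $1-\|H_\omega^k\|_A$ gives the second inequality. The remaining statements follow from Theorem 3.1. $\square$

For the spectral radius at an arbitrary $\omega$, we obtain similar bounds with an additional factor $n$.

**Theorem 3.3.** If $A$ is a Stieltjes matrix and $0<\omega<2$, then
$$1-\rho(H_\omega)\le2n\min\big\{\ell s,\ \sqrt{\ell(1-\mu)}\big\}.$$

*Proof.* Keep $\gamma,\nu,x,\zeta$ from the previous proof. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $H_\omega$, and let $\rho=\rho(H_\omega)$. The matrix $B=A^{-1/2}KA^{-1/2}$ has eigenvalues $(1+\lambda_j)/(1-\lambda_j)$. Its symmetric part $P=sA^{-1/2}TA^{-1/2}$ is positive definite.

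Put $R=(B-\nu I)^{-1}$ and $\xi=A^{1/2}x$. Then $\xi=RP\xi$ and $RPR^*=\frac12(R+R^*)$. Using $\nu=(1+\zeta)/(1-\zeta)$, we get
$$1\le(\xi^*P\xi)\operatorname{tr}(RPR^*)=s\gamma(1+|\nu|^2)\operatorname{Re}\operatorname{tr}R=s\gamma\sum_j\frac{1-|\lambda_j|^2}{|\zeta-\lambda_j|^2}\le\frac{2n\ell s}{1-\rho}.$$
Also, by (2.1),
$$\frac{s}{1-\mu}\le\operatorname{tr}P=\operatorname{tr}B\le\frac{2n}{1-\rho}.$$
The first inequality gives one bound, and the product of the two gives the other. $\square$

## 4. Sharpness of the bounds

In this section we show that the factor $\ell$ in Theorems 3.1 and 3.2 is needed. The matrix joins a heavily weighted triangle to a cycle. The triangle damps the modes with $\nu$ away from $0$, and the cycle damps the remaining ones.

**Example 4.1.** Let $m=1$, let $N\ge8$ be even, and let $p=N-3$ and $t\ge1$. Consider the graph on $\{1,\dots,N\}$ with the following edges:

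- $\{1,2\}$ and $\{2,3\}$ of weight $t^2$, and $\{1,3\}$ of weight $t$;
- $\{2,4\}$ of weight $1$;
- the cycle $v_0,v_1,\dots,v_p=v_0$ with unit weights, where $v_j=4+(2j\bmod p)$.

Since $p$ is odd, the cycle visits all of $4,\dots,N$. Two of its steps go down by $p-2\ge3$, and the others go up by $2$. So only the edges $\{1,2\}$ and $\{2,3\}$ lie in the band.

Let $A_0=T-E_0-F_0$ be the weighted Laplacian of this graph, and let $S_0=F_0-E_0$. The graph is connected, so the kernel of $A_0$ is spanned by the all-ones vector $\mathbf 1$. For the cycle alone, write $A_C=2I-E_C-F_C$ and $S_C=F_C-E_C$, with indices $4,\dots,N$.

We first record two properties of the cycle.

**Theorem 4.2.** (i) The kernel of $S_C$ is spanned by the vector $u$ with $u_v=(-1)^v$, and $u^TA_Cu=8$.

(ii) If $\nu\ne0$ is purely imaginary, $S_Cy=\nu A_Cy$ and $y_4=0$, then $y=0$.

*Proof.* Extend $v_j$ periodically, and let $\sigma_j$ be the sign of $v_{j+1}-v_j$.

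(i) The equation $S_Cy=0$ says that $\sigma_jy_{v_{j+1}}=\sigma_{j-1}y_{v_{j-1}}$ for all $j$. As $p$ is odd, a solution is determined by $y_4$. Since $u_{v_{j+1}}=\sigma_ju_{v_j}$, the vector $u$ is a solution. It changes sign on exactly two edges, so $u^TA_Cu=8$.

(ii) Write $1/\nu=\mathrm i\tan\theta$ with $0<|\theta|<\pi/2$. The equation becomes
$$2\cos\theta\;y=e^{\mathrm i\theta}F_Cy+e^{-\mathrm i\theta}E_Cy .$$
The numbers $\xi_j=e^{\mathrm i(\sigma_0+\dots+\sigma_{j-1})\theta}y_{v_j}$ therefore satisfy
$$\xi_{j+1}+\xi_{j-1}=2\cos\theta\;\xi_j,\qquad\xi_0=0,\qquad\xi_{j+p}=e^{\mathrm i(p-4)\theta}\xi_j .$$
The first two relations give $\xi_j=a\sin j\theta$. If $a\ne0$, comparing the coefficients of $e^{\mathrm ij\theta}$ in the third gives $e^{4\mathrm i\theta}=1$, which is impossible. $\square$

The next theorem shows that all modes of $A_0$ are strongly damped.

**Theorem 4.3.** Let $G=N/10$. For all sufficiently large $t$ the following holds. If $\nu$ is purely imaginary, $S_0z=\nu A_0z$ and $\|z\|_{A_0}=1$, then $\|z\|_T^2>G(1+|\nu|^2)$.

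*Proof.* Put $\alpha=t(z_1-z_2)$, $\beta=t(z_3-z_2)$ and $y=(z_4,\dots,z_N)^T$. Then
$$\|z\|_{A_0}^2=|\alpha|^2+|\beta|^2+t^{-1}|\alpha-\beta|^2+|z_2-z_4|^2+y^*A_Cy, \tag{4.1}$$
$$\|z\|_T^2=|\alpha|^2+|\beta|^2+t|z_1|^2+t|z_3|^2+|z_2|^2+|z_4|^2+2y^*y. \tag{4.2}$$
Rows 1 and 3 of $S_0z=\nu A_0z$ give
$$z_3=\nu\Big(\alpha+\frac{\alpha-\beta}{t}\Big),\qquad -z_1=\nu\Big(\beta-\frac{\alpha-\beta}t\Big). \tag{4.3}$$
The sum of the first three rows, and the remaining rows, give
$$\beta-\alpha+z_4=\nu(z_2-z_4),\qquad S_Cy-z_2e_4=\nu\big(A_Cy+(z_4-z_2)e_4\big). \tag{4.4}$$

Suppose that there are solutions with $\|z\|_T^2\le G(1+|\nu|^2)$ along a sequence $t\to\infty$. By (4.1), $\alpha$, $\beta$ and all differences $z_i-z_j$ are bounded.

If $|\nu|\to\infty$ along a subsequence, then $z_1/\nu\to0$ by (4.2), and hence $z/\nu\to0$. Dividing (4.3) and (4.4) by $\nu$ shows that $\alpha$, $\beta$, $z_2-z_4$ and $A_Cy$ tend to $0$. Then (4.1) tends to $0$, a contradiction.

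So $\nu$ is bounded. By (4.2), $y$ is bounded and $z_1,z_2,z_3\to0$. Pass to a subsequence along which $\nu,\alpha,\beta,y$ converge to $\hat\nu,\hat\alpha,\hat\beta,\hat y$, and put $a=\hat y_4$. Then
$$\hat\nu\hat\alpha=\hat\nu\hat\beta=0,\qquad\hat\alpha-\hat\beta=(1+\hat\nu)a,\qquad S_C\hat y=\hat\nu(A_C\hat y+ae_4).$$
If $\hat\nu\ne0$, then $\hat\alpha=\hat\beta=a=0$, and $\hat y=0$ by Theorem 4.2(ii). This contradicts (4.1). Hence $\hat\nu=0$, $\hat y=au$ and $\hat\alpha-\hat\beta=a$.

To find $\hat\alpha+\hat\beta$, we return to finite $t$. Adding and subtracting the equations (4.3) gives
$$\beta-\alpha=t\nu(\alpha+\beta),\qquad z_1+z_3=\nu(1+2/t)(\alpha-\beta).$$
Multiplying the second equation of (4.4) by $u^T$ gives $-z_2=\nu(u^TA_Cy+z_4-z_2)$. Therefore
$$\alpha+\beta=t(z_1+z_3-2z_2)=t\nu Q,\qquad Q=(1+2/t)(\alpha-\beta)+2(u^TA_Cy+z_4-z_2).$$
It follows that $(\alpha+\beta)^2=(\beta-\alpha)Q$. Since $Q\to a+2(8a+a)=19a$, we get $|\hat\alpha+\hat\beta|^2=19|a|^2$, and so $|\hat\alpha|^2+|\hat\beta|^2=10|a|^2$.

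Now (4.1) gives $(10+1+8)|a|^2=1$, and (4.2) gives
$$G\ge(11+2p)|a|^2=\frac{2N+5}{19}>\frac N{10}.$$
This contradiction proves the theorem. $\square$

To estimate powers of $H_\omega$, we use a discrete form of the resolvent argument of Wei [11].

**Theorem 4.4.** Let $\|H\|_A\le1$ and $0<r\le1$. Suppose that $\|(H-\zeta I)x\|_A\ge r\|x\|_A$ for all complex $x$ and all $|\zeta|=1$. Then $\rho(H)\le1-r$, and $\|H^k\|_A\le\pi/(kr)$ for $k\ge1$.

*Proof.* Every eigenvalue of $H$ lies in the unit disc at distance at least $r$ from the unit circle. This proves the first claim. The second is trivial for $k=1$.

For $k\ge2$, let $\chi_j=\sin(\pi j/k)$ and $f(\zeta)=\sum_{j=0}^k\chi_j\zeta^{-j}H^jx$. Then
$$(\zeta I-H)f(\zeta)=\sum_{j=1}^k(\chi_j-\chi_{j-1})\zeta^{1-j}H^jx .$$
By Parseval's identity and $\|H^kx\|_A\le\|H^jx\|_A\le\|x\|_A$,
$$r^2\|H^kx\|_A^2\sum_j\chi_j^2\le\|x\|_A^2\sum_j(\chi_j-\chi_{j-1})^2=4\sin^2\!\Big(\frac{\pi}{2k}\Big)\|x\|_A^2\sum_j\chi_j^2 .$$
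The claim follows from $2\sin(\pi/2k)\le\pi/k$. $\square$

We now prove the main result of this section.

**Theorem 4.5.** Let $m\ge1$ and $n=mN$, where $N\ge8$ is even. For every $\mu<1$ sufficiently close to $1$, depending on $N$, there is a strictly diagonally dominant Stieltjes matrix $A$ of order $n$ with the following properties.

(i) Each row has at most four nonzero entries, $\rho(H_{GJ})=\mu$, and $\gamma(A)>N/10$.

(ii) Put $s=\sqrt{5(1-\mu)/N}$, $\omega=2/(1+s)$ and $r=Ns/5=\sqrt{N(1-\mu)/5}$. Then
$$\rho(H_\omega)\le1-r,\qquad\|H_\omega^k\|_A\le\frac{\pi}{kr}\quad(k\ge1).$$

*Proof.* It suffices to treat $m=1$. Indeed, the splitting of $A\otimes I_m$ with half-width $m$ is the Kronecker product of the tridiagonal splitting of $A$ with $I_m$. This changes none of the spectral radii, norms or damping constants above.

Let $G=N/10$, and fix $t\ge20N^2$ for which Theorem 4.3 holds. The number $\mathbf 1^TS_0y$ is the sum of $t(y_3-y_2)$, $t(y_2-y_1)$ and the differences of $y$ along the $N-2$ unit edges. Also $\|\mathbf 1\|_T^2\ge2t\ge400GN$. By the Cauchy–Schwarz inequality,
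$$|\mathbf 1^TS_0y|\le\sqrt N\,\|y\|_{A_0}\le\frac{\|\mathbf 1\|_T\,\|y\|_{A_0}}{20\sqrt G}\qquad(y\in\mathbb C^N). \tag{4.5}$$

Put $\varepsilon=1-\mu$ and
$$A=T-\mu(E_0+F_0)=\varepsilon T+\mu A_0,\qquad\text{so that}\quad S=\mu S_0 .$$
Every vertex lies on an edge outside the band, so $A\mathbf 1=\varepsilon T\mathbf 1>0$. Thus $A$ is a strictly diagonally dominant Stieltjes matrix. Its graph has maximum degree three. Since $H_{GJ}\ge0$ and $H_{GJ}\mathbf 1=\mu\mathbf 1$, we have $\rho(H_{GJ})=\mu$. Note that $s=\sqrt{\varepsilon/(2G)}$ and $r=2Gs=\sqrt{2G\varepsilon}$.

We claim that, for small $\varepsilon$, there are no $x,z\in\mathbb C^N$, $|\zeta|=1$ and $\sigma\in[0,s]$ with
$$\|x\|_A=1,\quad Ax=(\sigma T+S+A)z,\quad\|z\|_T^2\le G,\quad\|(1-\zeta)x-2z\|_A\le r. \tag{4.6}$$

Suppose that they exist along a sequence $\varepsilon\to0$. Let $\Pi$ be the $T$-orthogonal projection onto the span of $\mathbf 1$. It is also $A$-orthogonal, and $\|\Pi y\|_A=\sqrt\varepsilon\,\|\Pi y\|_T$ for all $y$. Hence $A\Pi x=\varepsilon T\Pi x\to0$. Moreover, $x-\Pi x$ is bounded, because $A_0$ is positive definite on the kernel of $\Pi$. Along a subsequence, $x-\Pi x\to\hat x$, $z\to\hat z$ and $\zeta\to\hat\zeta$. By (4.6),
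$$A_0\hat x=(S_0+A_0)\hat z,\qquad(1-\hat\zeta)A_0\hat x=2A_0\hat z,\qquad2\|\hat z\|_{A_0}=|1-\hat\zeta| .$$

If $\hat\zeta\ne1$, then $S_0\hat z=\nu A_0\hat z$, where $\nu=(1+\hat\zeta)/(1-\hat\zeta)$ is purely imaginary. Also $(1+|\nu|^2)\|\hat z\|_{A_0}^2=1$. Since $\|\hat z\|_T^2\le G$, this contradicts Theorem 4.3.

If $\hat\zeta=1$, then $\hat z$ is a multiple of $\mathbf 1$. By (4.5),
$$\|\hat x\|_{A_0}^2=\hat x^*S_0\hat z\le\tfrac1{20}\|\hat x\|_{A_0}.$$
Since $\|\Pi x\|_A^2\to1-\|\hat x\|^2_{A_0}\ge399/400$, we eventually have $\|\Pi x\|_A\ge0.99$. Applying $\Pi$ in the last condition of (4.6) then gives $\frac12|1-\zeta|\le2\sqrt{G\varepsilon}+r$. Consequently,
$$\|z\|_A\le\tfrac12\big(|1-\zeta|+r\big)\le5\sqrt{G\varepsilon}.$$
Now use the second condition of (4.6), together with (4.5) and $\mu\|z\|_{A_0}\le\|z\|_A$:
$$\|\Pi x\|_A=\frac{|\mathbf 1^TAx|}{\sqrt\varepsilon\,\|\mathbf 1\|_T}\le\frac{s\|z\|_T}{\sqrt\varepsilon}+\frac{\|z\|_A}{20\sqrt{G\varepsilon}}+\|z\|_A\le\frac1{\sqrt2}+\frac14+o(1).$$
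The right side is eventually below $0.99$. This contradiction proves the claim.

If a mode $(\nu,x)$ of $A$ had $\|x\|_T^2\le G(1+|\nu|^2)$, then (4.6) would hold with $\sigma=0$, $z=x/(1+\nu)$ and $\zeta=(\nu-1)/(\nu+1)$. Hence $\gamma(A)>G$, which completes (i).

Finally, take $\varepsilon$ so small that also $r\le1$. Suppose that $\|x\|_A=1$, $|\zeta|=1$ and $\|(H_\omega-\zeta I)x\|_A\le r$. Put $z=\frac12(x-H_\omega x)=(K+A)^{-1}Ax$. By (2.3),
$$4s\|z\|_T^2=1-\|H_\omega x\|_A^2\le2r=4Gs .$$
So (4.6) holds with $\sigma=s$, which is impossible. Theorem 4.4 now gives (ii). $\square$

**Remark 4.6.** For $n=mN$ we have $N/2\le\ell\le N$. So for these orders Theorem 3.1 is sharp within a factor $10$. In part (ii) above, $\|H_\omega^k\|_A\le\frac12$ as soon as
$$k\ge\frac{10\pi}{Ns}=\frac{2\pi\sqrt5}{\sqrt{N(1-\mu)}},$$
and $2\pi\sqrt5<15$. Thus both bounds in (3.5) are attained at once, up to absolute constants.

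**Remark 4.7.** The same matrices satisfy
$$1-\rho(H_\omega)\ge\frac N{10}(2-\omega),\qquad 1-\rho(H_\omega)\ge\sqrt{\frac N{40}}\cdot2\sqrt{2(1-\mu)}.$$
So for no $m\ge1$ does either part of Theorem 2.3 extend to GSOR, even if the rate is multiplied by a constant. The thresholds for $t$ and $\mu$ come from compactness arguments and are not explicit.

## 5. Illustration for the five-point Laplacian

The matrices of Section 4 have entries of very different sizes. In this section we show that their gain cannot be reproduced by reordering the Poisson problem used in [8].

Let $A$ be the five-point matrix of the Dirichlet problem for $-\Delta$ on the unit square, with mesh width $h$. Its diagonal entries are $4$, and the entries joining neighbouring grid points are $-1$.

**Theorem 5.1.** For every numbering of the grid points and every $m\ge1$, we have $\gamma(A)\le7$. If also $m\le1/(4\pi h)$, then $1-\mu\le2\pi^2mh^2$, and
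$$\|H_\omega^k\|_A\ge1-24k\sqrt m\,h\qquad(0<\omega<2,\ k\ge1).$$

*Proof.* Call a grid edge long or short according to the numbers of its ends. Let $d_i$ count the long edges at $i$. If some $d_i=0$, then $Se_i=0$ and $\gamma(A)\le1$.

Otherwise, let $Ex=\theta Tx$, where $\theta=\rho(T^{-1}E)$ and $0\ne x\ge0$. Put $y_i=(3/4)^{i/m}x_i$. Multiply row $i$ by $(3/4)^{2i/m}x_i$ and sum over $i$. A long edge contributes at most $\frac34y_iy_j$ to the sum for $Ex$. A short edge subtracts at most $(\frac34+\frac43)y_iy_j$ from the sum for $Tx$. Using $2y_iy_j\le y_i^2+y_j^2$ and $d_i\ge1$,
$$\tfrac38\sum_id_iy_i^2\ge\theta\sum_i\Big(4-\tfrac{25}{24}(4-d_i)\Big)y_i^2\ge\tfrac78\,\theta\sum_id_iy_i^2 .$$
So $\theta\le3/7$, and Theorem 2.5 gives $\gamma(A)\le1/(1-2\theta)\le7$.

To bound $\mu$, regard the grid as a subset of $\mathbb Z^2$. For a set $U$ of grid points, consider the graph on $U$ formed by the short edges. Take a component with $V$ vertices and $e$ edges. It has $2V-e$ *runs*, meaning maximal horizontal or vertical paths, possibly of length zero.

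A shortest path in the component never returns to a run that it has left, because the straight segment would be shorter. So each of its steps enters a new run, and it has at most $2V-e-2$ steps. Each step changes the vertex number by at most $m$. Joining the lowest and highest numbered vertices gives $V-1\le m(2V-e-2)$, and hence $2V-e\ge V/m$.

The set $U$ contains $2|U|-\frac12|\partial U|$ edges, where $\partial U$ is the set of edges of $\mathbb Z^2$ with exactly one end in $U$. Summing over the components shows that at least $|U|/m-\frac12|\partial U|$ of them are long.

Let $v>0$ be the first eigenvector of $A$, with $v^Tv=1$, extended by zero outside the grid. Then $v^TAv=8\sin^2(\pi h/2)\le2\pi^2h^2$. Apply the count to $U=\{i:v_i^2>\tau\}$ and integrate over $\tau>0$. With the Cauchy–Schwarz inequality, this gives
$$v^TTv\ge2\sum_{\rm long}\min(v_i^2,v_j^2)\ge\frac2m-\sum_{\text{edges of }\mathbb Z^2}|v_i^2-v_j^2|\ge\frac2m-\sqrt{8\,v^TAv}\ge\frac1m .$$
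By (2.1), $1-\mu\le2\pi^2mh^2$. The last claim follows from (3.4), since $2\pi\sqrt{14}<24$. $\square$

**Remark 5.2.** If the grid is cut into strips of $m$ lines and each strip is numbered column by column, GSOR becomes the $m$-line SOR method. For fixed $m$, its optimal asymptotic rate has order $\sqrt m\,h$ [7]. Theorem 5.1 shows that, for $m\le 1/(4\pi h)$, every numbering needs at least $1/(48\sqrt m\,h)$ sweeps to halve the worst error.

## 6. Conclusion

We have studied how far overrelaxation can accelerate the banded splitting of a Stieltjes matrix. The bounds of Kahan and Varga fail for GSOR with every $m\ge1$. They are replaced by (1.1), in which the factors $\ell$ and $\sqrt\ell$ have the correct order whenever $n/m\ge8$ is an even integer. In fixed dimension, the square-root dependence on $1-\mu$ cannot be improved. For the five-point Laplacian, $\ell$ may be replaced by $7$ in every ordering.

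The sharp results concern the energy norm, and the spectral radius as $\omega\to2$ for a fixed matrix. We have not determined whether the additional factor $n$ in Theorem 3.3 can be removed.
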